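\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Fold{\mathrm{Fold}}
\def\Unfold{\mathrm{Unfold}}

\begin{document}
\title{The Price of Restoring Translation with Equivariant Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A restorer sends all translates of an image to one of them, so that any classifier placed behind it becomes invariant. We determine how large a restorer must be if it is a strictly equivariant network, that is, a network whose neurons are permuted by the translations. For $Q$-bit images on a periodic grid of fixed dimension with $N$ pixels, and for binary neurons, the least number of wires is $\Theta(QN\lambda)$, where $\lambda$ is the sum of the prime factors of $N$. This is of order $QN\log N$ for powers of two and $QN^2$ for primes. With $\lambda$ defined by chains of subgroups, the same law holds for every finite group up to a factor $O(\log^2N)$. It follows that an invariant classifier can be made strictly equivariant at an additive cost. This cost is needed even for one output bit. There is a task that a restorer and a parity solve with $QN\,\mathrm{polylog}(N)$ wires, on which every strictly equivariant network of polylogarithmic precision with fewer than $QN\lambda/\mathrm{polylog}(QN)$ wires does essentially no better than chance.
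\end{abstract}

\section{Introduction}

Convolutional networks are designed around translation symmetry, yet a shift by one pixel can change their predictions~\cite{azulay}. Two remedies give exact invariance. The first builds the symmetry into every layer~\cite{cohen}. The second leaves the classifier alone and moves its input to a standard position~\cite{wang,kaba}.

Wang, Yu and Gao~\cite{wang} took the second route. They showed that the linear part of an equivariant layer is a circular filter, and proved that a network of such layers can estimate the translation on any finite aperiodic dataset. Their construction spends one channel on each image of the dataset, and the translation is undone outside the network. They argued on practical grounds that such a \emph{restorer} is preferable to an invariant architecture, and named large datasets as the remaining obstacle. This raises two questions. How small can a restorer be that works on all images at once? And is anything gained by stepping outside the equivariant layers?

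In this paper we answer both questions, measuring a network by its number of wires. The answers depend on the factorization of the image size. Let $\lambda$ be the sum of the prime factors of the number $N$ of pixels, counted with multiplicity.

In Section~\ref{sec:equi}, we define strictly equivariant networks. They may use circular filters, pooling over any subgroup, and fully connected heads. We prove that each bit which reaches an invariant output through binary neurons costs at least $\lambda$ wires, whatever the weights and the depth, see Theorem~\ref{thm:lower}. A similar bound holds for continuous networks on real images.

In Section~\ref{sec:restorer}, we construct a restorer which meets this bound. It handles every $Q$-bit image on a $d$-dimensional grid, periodic images included, and all its weights equal $-1$. For fixed $d$, the least size of a strictly equivariant restorer with binary neurons is therefore
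\[
\Theta(QN\lambda),
\]
see Theorem~\ref{thm:main}. The quantity $N\lambda$ is also the operation count of the Cooley--Tukey Fourier transform~\cite{cooley}. For other finite groups, the two bounds differ by a factor $O(\log^2N)$ at most.

In Section~\ref{sec:class}, we turn to classification. On a grid of fixed dimension, an invariant classifier with $m$ wires has a strictly equivariant version with $m+O(QN\lambda)$ wires, whereas averaging over the group takes about $Nm$. Strict equivariance is thus nearly free if $N$ has only small prime factors. Otherwise it is not. For binary images and prime $N$, we give a task that a restorer and a parity solve with $O(N\log^3N)$ wires. Strictly equivariant networks of logarithmic precision need $\Omega(N^2/\log^2N)$ wires to beat a random guess on it noticeably, see Theorem~\ref{thm:gap}. The same gap appears for \emph{every} $N$ if the only pooling is global, as when the architecture of~\cite{wang} is used for classification.

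\section{Related works}

Equivariant layers are obtained by sharing weights along a group action~\cite{cohen,ravan}. B\"okman and Kahl~\cite{bokman} showed that a network can be equivariant although its layers are not. We measure how many wires this freedom saves. Dirksen, Finke and Geuchen~\cite{dirksen} bound from above the size of an invariant network that fits a given two-class dataset.

Canonicalization~\cite{kaba,mondal}, frame averaging~\cite{puny} and adaptive polyphase sampling~\cite{chaman} select positions according to the input. On real inputs, canonicalization is in general discontinuous~\cite{dym}. Max filters and sorted coorbits give continuous complete invariants, with generic guarantees for about $2N$ templates~\cite{cahill,balan}. Faster invariants lose information~\cite{reitboeck} or are complete only on non-degenerate signals~\cite{shaf}.

Strictly equivariant networks are symmetric circuits in the sense of~\cite{anderson}, where it is standard to study the stabilizers of gates. The lower bounds in~\cite{dawar,pago}, and the study of permutation-invariant networks in~\cite{cost}, concern groups far larger than the number of inputs. Our group has only $N$ elements, so that at most a factor $N$ is at stake. We know of no earlier tight bound in this range. For unrestricted circuits, the $\Omega(N\log N)$ bound for shifting is known only under a network coding conjecture~\cite{afshani}.

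Several ingredients of our constructions are classical. Canonical forms along subgroup chains go back to Babai and Luks~\cite{luks}. Describing rows by extremal rotations and relative offsets is used in two-dimensional string matching~\cite{marcus}. For general groups we use the naming method of Karp, Miller and Rosenberg~\cite{kmr}. The last step in the proof of Theorem~\ref{thm:gap} is the usual discrepancy bound for inner products~\cite{chor}.

\section{Equivariant neural networks}\label{sec:equi}

\subsection{Images and translations}

Let $G$ be a finite group of order $N\ge2$. The main case is the periodic grid $G=\Z_{n_1}\times\cdots\times\Z_{n_d}$, written additively. An \emph{image} is a map $x:G\to\{0,1\}^Q$, where $Q$ counts the bits of all colour channels. Its translates are given by
\[
(T^gx)[h]=x[g^{-1}h].
\]
Logarithms are to base $2$, and all constants in $O(\cdot)$ are absolute.

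\subsection{Strictly equivariant networks}

A \emph{network} is a finite directed acyclic graph of neurons. Its edges are called \emph{wires}, and its \emph{size} is the number of wires. The input neuron $(h,q)$ holds bit $q$ of $x[h]$. Every other neuron $v$ computes either $\sigma(\sum_uw_{uv}u+c_v)$, for an activation function $\sigma$, or the maximum of its inputs.

\begin{definition}[Strict equivariance]
A network is \emph{strictly equivariant} if $G$ acts on its graph by automorphisms which preserve weights, biases and operations, with $g\cdot(h,q)=(gh,q)$ on the inputs. Write $G_v$ for the stabilizer of a neuron $v$. We call $v$ \emph{free} if $G_v=1$ and \emph{fixed} if $G_v=G$. The network is \emph{flat} if every neuron is free or fixed.
\end{definition}

By induction along the graph, $gv$ takes the same value on $T^gx$ as $v$ takes on $x$. Fixed neurons therefore compute invariants. A channel of a circular convolution is an orbit of free neurons, and pooling over the cosets of a subgroup $K$ gives an orbit $G/K$. Any network may be attached to fixed neurons without breaking strict equivariance. The networks of~\cite{wang}, followed by global pooling and a fully connected head, are flat.

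Our constructions are \emph{NOR networks}, in which every neuron other than an input computes $\mathrm{ReLU}(1-\sum_uu)$. All values then lie in $\{0,1\}$. An AND, OR or NOT gate of any fan-in can be replaced by such neurons, with a constant factor more wires and the same symmetry. We shall use these gates freely.

\subsection{The cost of pooling}

\begin{definition}[Chain cost]
For a finite group $K\ne1$, consider the chains of subgroups $1=K_0<K_1<\cdots<K_r=K$. Set
\[
\lambda(K)=\min\sum_{j=1}^r[K_j:K_{j-1}],\qquad
\mu(K)=\min\max_{1\le j\le r}[K_j:K_{j-1}],
\]
where the minima run over all such chains. Set $\lambda(1)=0$ and $\mu(1)=1$.
\end{definition}

\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[a)] If $H\le K$, then $\lambda(H)\le\lambda(K)\le\lambda(H)+[K:H]$ and $\mu(H)\le\mu(K)\le\max\{\mu(H),[K:H]\}$.
\item[b)] $\log N\le\lambda(G)$ and $\mu(G)\le\lambda(G)\le\mu(G)\log N$.
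\item[c)] If $G$ is abelian, then $\lambda(G)$ is the sum of the prime factors of $N$, with multiplicity, and $\mu(G)$ is the largest of them.
\end{itemize}
\end{lemma}

Information enters a network at free neurons and leaves it at fixed ones. On the way, its stabilizer must grow from $1$ to $G$, and every growth requires fan-in.

\begin{theorem}\label{thm:lower}
Consider a strictly equivariant network whose output neurons are fixed.
\begin{itemize}
\item[a)] Suppose that each neuron takes at most $2^b$ values and that the output vector takes $S$ different values. Then the size is at least $\lambda(G)(\log S)/b$.
\item[b)] Suppose instead that the inputs are real images $x:G\to\R^P$, that the activations are continuous, and that two images have equal outputs only if they are translates. Then the size is at least $\lambda(G)PN$.
\end{itemize}
For flat networks, both bounds hold with $N$ in place of $\lambda(G)$.
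\end{theorem}

Lemma~\ref{lem:chain} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}.

\section{Translation restorer}\label{sec:restorer}

\subsection{Method}

\begin{definition}[Restorer]
A \emph{restorer} is a network computing a map $\rho$ from images to images such that $\rho(x)$ is a translate of $x$ and $\rho(T^gx)=\rho(x)$, for all $x$ and $g$. A \emph{strictly equivariant restorer} is a restorer which is strictly equivariant and has fixed output neurons.
\end{definition}

No dataset enters this definition. Corollary~\ref{cor:data} will adapt $\rho$ to the original positions of a given dataset.

On a grid, we remove one prime factor $p$ at a time. The cosets of a subgroup of order $p$ are called rows. Each row is replaced by its lexicographically largest rotation, which forgets how the rows were aligned with each other. We would like to record the offsets between neighbouring rows, but a constant row has no preferred starting point. We therefore let constant rows borrow starting points from other rows, by a rule that commutes with translations. The rotated rows and the offsets then form a new image on the quotient group, from which the old one can be rebuilt up to translation. The offsets add few bits, because the number of positions at least halves in each step.

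\subsection{Existence of an optimal restorer}

The next lemma describes one step. Its proof is in Appendix~\ref{app:fold}.

\begin{lemma}\label{lem:fold}
Let $A$ be an abelian group of order $M$ generated by $d$ elements, let $H\le A$ have prime order $p$, and let $R\ge1$. There are NOR networks $\Fold$ and $\Unfold$ of size $O(pM(R+d)+M\log M)$ with the following properties.
\begin{itemize}
\item[a)] $\Fold$ maps $R$-bit images on $A$ to $p(R+d)$-bit images on $A/H$. It is strictly equivariant for $A$, which permutes its outputs as it permutes $A/H$.
\item[b)] $\Unfold(\Fold(y))$ is a translate of $y$ for every image $y$.
\end{itemize}
\end{lemma}

A general group need not have a normal subgroup of prime order. A different construction, given in Appendix~\ref{app:general}, covers this case.

\begin{lemma}\label{lem:general}
Every finite group $G$ has a strictly equivariant NOR restorer of size $O((Q+\log^2N)N\lambda(G))$. If strict equivariance is not required, the same map is computed by a NOR network of size $O((Q+\log^2N)N\log N)$.
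\end{lemma}

We can now stack the folds and obtain the main theorem.

\begin{theorem}\label{thm:main}
Let $E(G,Q)$ be the least size of a strictly equivariant restorer whose neurons take values in $\{0,1\}$. Then
\[
(QN-\log N)\,\lambda(G)\ \le\ E(G,Q)\ \le\ O\big((Q+\log^2N)N\lambda(G)\big).
\]
If $G$ is abelian and generated by $d$ elements, then $E(G,Q)=O((Q+d)N\lambda(G))$. Both upper bounds are attained by NOR networks. In particular, $E(G,Q)=\Theta(QN\lambda(G))$ for all grids of a fixed dimension, and for all finite groups when $Q\ge\log^2N$.
\end{theorem}

\begin{proof}
There are at least $2^{QN}/N$ orbits of images, so Theorem~\ref{thm:lower} gives the lower bound. The general upper bound is Lemma~\ref{lem:general}.

Let $G$ be abelian. Choose groups $A_0=G,A_1,\dots,A_r=1$, where $A_{j+1}$ is the quotient of $A_j$ by a subgroup of prime order $p_j$. Each $A_j$ is generated by $d$ elements, and $\sum_jp_j=\lambda(G)$. Apply $\Fold$ $r$ times to $y_0=x$, which gives $R_j$-bit images $y_j$ on $A_j$. With $M_j=|A_j|\le N/2^j$ we have $M_{j+1}R_{j+1}=M_jR_j+dM_j$, and hence
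\[
M_jR_j\le N(Q+2d).
\]
The neurons holding $y_r$ are fixed. Attach the $r$ networks $\Unfold$ to them in reverse order, with all their neurons fixed. A translate of $y_{j+1}$ is the fold of a translate of $y_j$, so $\Unfold$ maps it to a translate of $y_j$. The output is thus a translate of $x$, and it is invariant because its neurons are fixed. The size is
\[
\sum_jO\big(p_jN(Q+d)+M_j\log M_j\big)=O\big((Q+d)N\lambda(G)+N\log N\big),
\]
and $\log N\le\lambda(G)$.
\end{proof}

Table~\ref{tab} lists some values of $\lambda$. Nearby image sizes can differ by more than an order of magnitude.

\begin{table}[htb]
\centering
\caption{The chain cost of $n\times n$ images.}\label{tab}
\begin{tabular}{cccccccc}
\toprule
$n$ & 28 & 32 & 224 & 227 & 256 & 257 & 299\\
\midrule
$\lambda(\Z_n\times\Z_n)$ & 22 & 20 & 34 & 454 & 32 & 514 & 72\\
\bottomrule
\end{tabular}
\end{table}

The restorer of~\cite{wang} returns each image of a dataset to its original position. This needs only a small addition, see Appendix~\ref{app:data}.

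\begin{corollary}\label{cor:data}
Let $x_1,\dots,x_S$ be images, no two of which are translates. Adding $O((QN+S)\log(SN))$ wires between fixed neurons to a restorer of Theorem~\ref{thm:main} gives a strictly equivariant restorer with $\rho(T^gx_j)=x_j$ for all $g$ and $j$.
\end{corollary}

\section{Invariant classification}\label{sec:class}

\subsection{The price is additive}

If $f$ is invariant, then $f=f\circ\rho$. Attaching a network for $f$ to the fixed outputs of a restorer gives the following.

\begin{corollary}\label{cor:add}
If an invariant function of the image is computed by a network of size $m$, then it is computed by a strictly equivariant network of size $m+O((Q+\log^2N)N\lambda(G))$. On a $d$-dimensional grid, size $m+O((Q+d)N\lambda(G))$ suffices.
\end{corollary}

\subsection{The price cannot be avoided}

Theorem~\ref{thm:lower} says little about a classifier, which outputs a single bit and need not restore anything. Nevertheless, the additive term above is optimal up to logarithmic factors.

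Fix an activation function $\sigma:\Z\to\Z$. A network using $\sigma$ is called \emph{$b$-bit} if its weights, biases and neuron values are integers of absolute value at most $2^b$. Fixed-point networks take this form after rescaling. A \emph{strictly equivariant classifier} predicts a label from the value of one fixed neuron.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ with the following property. For every group $G$ of order $N\ge16$, all $Q,b\ge1$ and every $\sigma$, there is an invariant function $f$ from images to $\{\pm1\}$ such that:
\begin{itemize}
\item[a)] $f$ is computed by a restorer followed by a parity, with $O((Q+\log^2N)N\log N)$ wires in a NOR network;
\item[b)] every $b$-bit strictly equivariant classifier of size at most
\[
\frac{c\,QN\mu(G)}{b+\log^2(QN)}
\]
agrees with $f$ on at most a fraction $\frac12+2^{-QN/4}$ of all images.
\end{itemize}
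For flat classifiers, b) holds with $N$ in place of $\mu(G)$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. By Lemma~\ref{lem:chain}, $\mu(G)$ and $\lambda(G)$ agree within a factor $\log N$. Up to logarithmic factors, and for polylogarithmic $b$, a task on binary images which has an unconstrained network of size $N$ can thus require size $N^{3/2}$ on a square grid of prime side. It can require size $N^2$ on a cycle of prime length, or with a flat network on any grid. No larger gap is possible, since pooling $N$ translated copies of a network gives a flat one.

\section{Conclusion}

We have determined the size of an optimal strictly equivariant restorer with binary neurons, up to a constant factor on grids of fixed dimension and up to $O(\log^2N)$ on all finite groups. We have also shown that, up to logarithmic factors, this size is the worst-case price of strict equivariance in classification at polylogarithmic precision. Restoring first is provably cheaper on some tasks when $N$ has a large prime factor, or when the only pooling is global. Otherwise, pooling along a chain of subgroups closes the gap up to logarithmic factors.

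The results have limitations. We count wires and not distinct parameters. The lower bounds do not cover networks whose neurons are not permuted by the group, such as those that evaluate a dense filter in the Fourier domain. The hard task is obtained by averaging and is not a natural vision task. Finally, our restorers are deep, and we make no claim about their stability under noise.

\begin{thebibliography}{99}\small
\bibitem{afshani} P.~Afshani, C.~B.~Freksen, L.~Kamma, K.~G.~Larsen. Lower bounds for multiplication via network coding. \emph{ICALP}, 2019.
\bibitem{aks} M.~Ajtai, J.~Koml\'os, E.~Szemer\'edi. An $O(n\log n)$ sorting network. \emph{STOC}, 1983.
\bibitem{anderson} M.~Anderson, A.~Dawar. On symmetric circuits and fixed-point logics. \emph{Theory Comput. Syst.} 60, 2017.
\bibitem{azulay} A.~Azulay, Y.~Weiss. Why do deep convolutional networks generalize so poorly to small image transformations? \emph{JMLR} 20, 2019.
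\bibitem{erdos} L.~Babai, P.~Erd\H{o}s. Representation of group elements as short products. \emph{Ann. Discrete Math.} 12, 1982.
\bibitem{luks} L.~Babai, E.~M.~Luks. Canonical labeling of graphs. \emph{STOC}, 1983.
\bibitem{balan} R.~Balan, E.~Tsoukanis. $G$-invariant representations using coorbits: injectivity properties. arXiv:2310.16365.
\bibitem{bokman} G.~B\"okman, F.~Kahl. Investigating how ReLU-networks encode symmetries. \emph{NeurIPS}, 2023.
\bibitem{cahill} J.~Cahill, J.~W.~Iverson, D.~G.~Mixon, D.~Packer. Group-invariant max filtering. arXiv:2205.14039.
\bibitem{chaman} A.~Chaman, I.~Dokmani\'c. Truly shift-invariant convolutional neural networks. \emph{CVPR}, 2021.
\bibitem{chor} B.~Chor, O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.} 17, 1988.
\bibitem{cohen} T.~Cohen, M.~Welling. Group equivariant convolutional networks. \emph{ICML}, 2016.
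\bibitem{cooley} J.~W.~Cooley, J.~W.~Tukey. An algorithm for the machine calculation of complex Fourier series. \emph{Math. Comp.} 19, 1965.
\bibitem{cost} The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.
\bibitem{dawar} A.~Dawar, G.~Wilsenach. Symmetric arithmetic circuits. \emph{ICALP}, 2020.
\bibitem{dirksen} S.~Dirksen, P.~Finke, P.~Geuchen. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938.
\bibitem{dym} N.~Dym, H.~Lawrence, J.~W.~Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{kaba} S.-O.~Kaba, A.~K.~Mondal, Y.~Zhang, Y.~Bengio, S.~Ravanbakhsh. Equivariance with learned canonicalization functions. \emph{ICML}, 2023.
\bibitem{kmr} R.~M.~Karp, R.~E.~Miller, A.~L.~Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. \emph{STOC}, 1972.
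\bibitem{marcus} S.~Marcus, D.~Sokol. 2D Lyndon words and applications. \emph{Algorithmica} 77, 2017.
\bibitem{mondal} A.~K.~Mondal et al. Equivariant adaptation of large pretrained models. \emph{NeurIPS}, 2023.
\bibitem{pago} B.~Pago. Optimal lower bounds for symmetric modular circuits. arXiv:2604.04760.
\bibitem{puny} O.~Puny et al. Frame averaging for invariant and equivariant network design. \emph{ICLR}, 2022.
\bibitem{ravan} S.~Ravanbakhsh, J.~Schneider, B.~P\'oczos. Equivariance through parameter-sharing. \emph{ICML}, 2017.
\bibitem{reitboeck} H.~Reitboeck, T.~P.~Brody. A transformation with invariance under cyclic permutation for applications in pattern recognition. \emph{Information and Control} 15, 1969.
\bibitem{shaf} H.~Shafieasl, J.~M.~Phillips. Rotation-invariant sketches for cyclic signals and shape comparison. arXiv:2605.27498.
\bibitem{wang} Y.~Wang, L.~Yu, X.-S.~Gao. Restore translation using equivariant neural networks. arXiv:2306.16938.
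\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:chain} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
a) Intersect a chain of $K$ with $H$ and delete repetitions. Since $[K_j\cap H:K_{j-1}\cap H]\le[K_j:K_{j-1}]$, this gives the two left inequalities. Appending $K$ to a chain of $H$ gives the two right ones.

b) The indices of a chain of $G$ have product $N$. Each index exceeds its logarithm, and there are at most $\log N$ of them.

c) Each index is at least the sum of its prime factors, and an abelian group has a chain with prime indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=\lambda(G)$ and give each neuron the level $\ell(v)=\lambda(G_v)$. Inputs have level $0$ and outputs have level $\Lambda$. Let $\deg v$ be the number of wires entering $v$. If $u\to v$ is a wire, then so is $gu\to v$ for each $g\in G_v$. Hence $\deg v\ge[G_v:G_v\cap G_u]$, and Lemma~\ref{lem:chain}a) gives
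\begin{equation}\label{eq:level}
\ell(v)\le\lambda(G_v\cap G_u)+[G_v:G_v\cap G_u]\le\ell(u)+\deg v .
\end{equation}
For $t=1,\dots,\Lambda$, let
\[
B_t=\{v:\ \ell(v)\ge t\text{ and }\ell(u)<t\text{ for some wire }u\to v\}.
\]
By~\eqref{eq:level}, $v\in B_t$ implies $\ell(v)-\deg v<t\le\ell(v)$. So $v$ lies in at most $\deg v$ of these sets, and
\begin{equation}\label{eq:sum}
\text{size}=\sum_v\deg v\ge\sum_{t=1}^{\Lambda}|B_t| .
\end{equation}

A neuron of level at least $t$ is not an input. Either it lies in $B_t$, or all neurons feeding it have level at least $t$. By induction along the graph, its value is a function of the values on $B_t$. This applies in particular to the outputs.

In case a), it follows that $2^{b|B_t|}\ge S$ for every $t$. In case b), take a small open ball around an image with distinct entries, so that the ball is disjoint from its other translates. The output is injective on this ball. The values on $B_t$ therefore give a continuous injection of the ball into $\R^{|B_t|}$, and $|B_t|\ge PN$ by invariance of domain. Both claims now follow from~\eqref{eq:sum}.

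For a flat network, put $\Lambda=N$, and give free neurons level $0$ and fixed neurons level $N$. A fixed neuron fed by a free one has $\deg v\ge N$. So $\ell(v)\le\ell(u)+\deg v$ still holds, and the argument is unchanged.
\end{proof}

\section{Proof of Lemma~\ref{lem:fold}}\label{app:fold}

We begin with two tools. The first is a weak form of a result in~\cite{erdos}.

\begin{lemma}\label{lem:cover}
Let $L=\lceil2\log N\rceil$. There are $s_1,\dots,s_L\in G$ such that the sets defined by $X_L=\{1\}$ and $X_{i-1}=X_i\cup X_is_i$ satisfy $X_0=G$.
\end{lemma}

\begin{proof}
Suppose that $X_i$ misses a fraction $\beta$ of $G$. For uniformly random $s$, the set $X_i\cup X_is$ misses a fraction $\beta^2$ on average. Choose $s_i$ at least this good. Then $X_0$ misses a fraction at most $(1-1/N)^{2^L}\le e^{-N}<1/N$.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose that each of $p$ children holds a $B$-bit word and an activity flag. With $O(pB)$ wires, placed symmetrically in the children, a parent can compute the largest active word, and each child can learn whether it is active and holds that word. If no child is active, the result is the zero word.
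\end{lemma}

\begin{proof}
For $k=1,\dots,B$, the parent computes the OR $m_k$ of the $k$-th bits of the active children. If $m_k=1$, the children whose $k$-th bit is $0$ become inactive. The result is $m_1\cdots m_B$, and the final flags give the answers.
\end{proof}

In the constructions below, each neuron is indexed by a left coset and a label, and the group acts on the coset. Wires join a coset to itself, a coset to one containing it (in either direction), or a position $hs$ to $h$ for a constant $s$. These rules commute with left translation, so the resulting networks are strictly equivariant.

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Let $e_1,\dots,e_d$ generate $A$ and let $t$ generate $H$. The cosets of $H$ are the \emph{rows}.

\emph{Step 1: rotating the rows.} At each $a\in A$, consider the word
\[
W(a)=\big(y[a],y[a+t],\dots,y[a+(p-1)t]\big).
\]
By Lemma~\ref{lem:max}, we compute $U(C)=\max_{a\in C}W(a)$ for all rows $C$ with $O(pRM)$ wires. If $W(a)=W(a+kt)$ with $0<k<p$, then $y$ is constant on the row of $a$, because $kt$ generates $H$. So the maximum is attained at every point of a constant row and at exactly one point of any other row. Let $F_0[a]=1$ if $a$ attains the maximum and some other point of its row does not. Then $F_0$ marks one point of each nonconstant row and no point of a constant row.

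\emph{Step 2: borrowing marks.} Take $s_1,\dots,s_L$ from Lemma~\ref{lem:cover} for the group $A$. Every element of $A$ is the sum of a subfamily of these. Define
\[
F_i[a]=\begin{cases}F_{i-1}[a]&\text{if $F_{i-1}$ marks a point in the row of $a$,}\\ F_{i-1}[a+s_i]&\text{otherwise.}\end{cases}
\]
This takes $O(M\log M)$ wires in total. Each $F_i$ keeps the earlier marks and has at most one mark in each row. It marks the row $C$ exactly when $F_0$ marks $C+\sum_{j\in J}s_j$ for some $J\subseteq\{1,\dots,i\}$. There are thus two cases.
\begin{itemize}
\item[(i)] All rows are constant, and $F_L=0$.
\item[(ii)] $F_L$ marks exactly one point $\varphi(C)$ of every row $C$.
\end{itemize}
In case (ii), $U(C)=W(\varphi(C))$ for every row. For nonconstant rows this holds by Step 1, and for constant rows it holds at any point.

\emph{Step 3: offsets.} For $1\le i\le d$ and $0\le k<p$, compute
\[
\Delta_{i,k}(C)=\bigvee_{a\in C}\big(F_L[a]\wedge F_L[a+e_i+kt]\big)
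\]
with $O(dpM)$ wires. In case (ii), $\Delta_{i,k}(C)=1$ holds for exactly one $k$, namely the one with
\begin{equation}\label{eq:offset}
\varphi(C+e_i)=\varphi(C)+e_i+kt .
\end{equation}
Set $\Fold(y)[C]=(U(C),\Delta(C))$, which has $pR+pd$ bits. This proves a).

\emph{Step 4: unfolding.} Fix a spanning tree of $A/H$, rooted at $H$, whose edges have the form $C\to C+e_i$. Put $\psi(H)=0$. Along each tree edge put $\psi(C+e_i)=\psi(C)+e_i+kt$, where $k$ is the index with $\Delta_{i,k}(C)=1$, or $k=0$ if there is none. Output the image $z$ in which $z[\psi(C)+kt]$ is letter $k$ of $U(C)$, for $0\le k<p$. If $\psi(C)$ is stored as an indicator vector on $C$, then a tree edge costs $O(p^2)$ wires and a row of $z$ costs $O(p^2R)$ wires. The total is $O(pMR)$.

In case (i), $z=y$. In case (ii), put $h=-\varphi(H)\in H$. Induction along the tree with~\eqref{eq:offset} gives $\psi(C)=\varphi(C)+h$ for all $C$. Since $U(C)=W(\varphi(C))$, we obtain $z[a+h]=y[a]$ for all $a$. This proves b).
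\end{proof}

\section{Proof of Lemma~\ref{lem:general}}\label{app:general}

We use the theorem of Ajtai, Koml\'os and Szemer\'edi~\cite{aks} that $n$ items can be sorted by a fixed network of $O(n\log n)$ comparators. A comparator of $B$-bit records takes $O(B)$ wires. By keeping the result of each comparison, we can run the exchanges backwards and return an answer to the place where each record started.

Suppose that each $h\in G$ holds a $B$-bit word. The \emph{name} of a word is the number of distinct smaller words that occur. A \emph{dictionary} is a list of $N$ records, possibly blank or repeated, whose nonblank records are exactly the occurring words with their names.

\begin{lemma}\label{lem:name}
A strictly equivariant network of size $O((B+\log N)N\lambda(G))$ gives every position the name of its word and puts a dictionary in fixed neurons. Without strict equivariance, size $O((B+\log N)N\log N)$ suffices.
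\end{lemma}

\begin{proof}
Prefix every word with a $1$, and let the zero word stand for a blank. Take a chain $K_0<\cdots<K_r$ attaining $\lambda(G)$, with indices $p_j=[K_j:K_{j-1}]$. Each coset of $K_j$ will hold $|K_j|$ slots, whose nonblank contents are the words occurring in that coset. For $j=0$ this is the given data.

A coset of $K_j$ has $p_j$ children, which are cosets of $K_{j-1}$. For each slot number $i$ of the children, apply Lemma~\ref{lem:max} $p_j$ times to the words in slot $i$. In each round, the active children are those not yet selected, and those holding the maximum are selected. Write the results into the slots $(i,1),\dots,(i,p_j)$ of the parent. Every child is selected in exactly one round, and it records which one. This level costs
\[
\frac{N}{|K_j|}\cdot|K_{j-1}|\cdot p_j\cdot O(p_jB)=O(p_jNB)
\]
wires.

The $N$ slots of the top level consist of fixed neurons. Sort them, and scan the sorted list with a counter to name the nonblank words. This yields the dictionary. Then run the exchanges backwards, so that each top slot receives its name. These operations cost $O((B+\log N)N\log N)$ wires. Finally pass the names down: each slot of a child copies the name from the parent's slot of the round in which it was selected. This costs $O(p_jN\log N)$ wires on level $j$. Summing over $j$ and using $\log N\le\lambda(G)$ gives the first bound. For the second, feed the $N$ words directly to the sorting network.
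\end{proof}

Up to $N$ names can be looked up in a dictionary with $O((B+\log N)N\log N)$ wires between fixed neurons. To do so, sort the dictionary and the queries together by name, with blanks last and with dictionary records before queries of the same name. Then let each query copy the word of its predecessor, and run the exchanges backwards.

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Take $s_i$ and $X_i$ from Lemma~\ref{lem:cover}. Apply Lemma~\ref{lem:name} $L+1$ times. First let $\nu_0[h]$ be the name of $x[h]$. Then, for $i=1,\dots,L$, let $\nu_i[h]$ be the name of the pair
\[
\big(\nu_{i-1}[h],\ \nu_{i-1}[hs_i]\big).
\]
The first application has $B=Q$ and the others have $B=O(\log N)$.

Let $g$ be any position with $\nu_L[g]=0$; one exists by the definition of names. We compute the values $\nu_i[gk]$, $k\in X_i$, in fixed neurons, for $i=L,\dots,0$. For $i=L$ the only value is $0$. Given the values for $i\ge1$, a lookup in dictionary $i$ returns $\nu_{i-1}[gk]$ and $\nu_{i-1}[gks_i]$ for all $k\in X_i$. These are the values for $i-1$. As $X_0=G$, a last lookup in dictionary $0$ returns the image $k\mapsto x[gk]$.

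This image is a translate of $x$, and it is invariant because it is held by fixed neurons. The total size is $O((Q+\log^2N)N\lambda(G))$. The second version of Lemma~\ref{lem:name} produces the same names, hence the same output, with $\log N$ in place of $\lambda(G)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:data}}\label{app:data}

Let $\rho_0$ be the given restorer. The vectors $\rho_0(x_j)\in\mathbb{F}_2^{QN}$ are distinct. A random linear map to $k=\lceil2\log S\rceil+1$ bits is injective on them with positive probability, because $\binom S2 2^{-k}<1$. Fix such a map and apply it to $\rho_0(x)$, which takes $O(kQN)$ wires.

By Lemma~\ref{lem:cover}, for each $j$ there is $\varepsilon\in\{0,1\}^L$ such that $x_j=T^g\rho_0(x_j)$ with $g=s_L^{\varepsilon_L}\cdots s_1^{\varepsilon_1}$. One gate for each $j$ recognizes the corresponding $k$ bits and switches on this $\varepsilon$, using $O(S(k+L))$ wires in all. Finally, for $i=1,\dots,L$, apply $T^{s_i}$ if $\varepsilon_i=1$, using $O(LQN)$ wires. All new neurons are fixed, and on every input the result is a translate of $\rho_0(x)$. \qed

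\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Put $n=QN$. We first show that a small classifier is constant on the parts of a partition, whose parts come from one small family of sets.

\begin{lemma}\label{lem:family}
If $c$ is a small enough absolute constant, there is a family $\mathcal X$ of at most $2^{n/8+1}$ sets of images, depending only on $G,Q,b,\sigma$, with the following property. For every classifier covered by Theorem~\ref{thm:gap}b), flat or not, the images can be partitioned into members of $\mathcal X$ on each of which the prediction is constant.
\end{lemma}

\begin{proof}
Write $\mu=\mu(G)$. Call a neuron $v$ \emph{low} if $\mu(G_v)<\mu$, and \emph{high} otherwise. This is constant on orbits. Inputs are low and the output is high. Call a high neuron an \emph{interface} if a wire, in either direction, joins it to a low neuron. Lemma~\ref{lem:chain}a) gives two facts.
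\begin{itemize}
\item[1)] The orbit of a low neuron $u$ has size at least $\mu$, since $\mu\le\max\{\mu(G_u),[G:G_u]\}$.
\item[2)] An interface $v$ is joined to at least $\mu$ low neurons. Indeed, if $u$ is one of them, then $\mu(G_v\cap G_u)<\mu\le\mu(G_v)$, so $[G_v:G_v\cap G_u]\ge\mu$.
\end{itemize}
For a flat classifier, call the free neurons low and the fixed ones high. Then 1) and 2) hold with $\mu=N$, and we use this value instead.

Let $E$ be the size and put
\[
k=\lfloor E/\mu\rfloor\le\frac{cn}{b+\log^2n}.
\]
By 1), the wires with a low endpoint form at most $k$ orbits. By 2), there are at most $k$ interfaces.

The \emph{description} of the classifier records these wires and their endpoints, which form at most $2k$ orbits of neurons. For an orbit of neurons, it lists at most $\log N$ generators of the stabilizer of a representative. It also lists whether the orbit is low or high, and its operation and bias, or its index $q$ if it consists of inputs. For an orbit of wires, it lists one weight and two endpoints, each given by the number of an orbit and a group element. This takes $O(k(b+\log^2n))$ bits. The rest of the high part is not described.

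The \emph{transcript} of an image records two things for each interface $v$. One is the value of $v$. The other is the contribution of the low neurons feeding $v$, if there are any, which is their weighted sum or their maximum according to the operation of $v$. As $E\le n^2$, this takes $O(k(b+\log n))$ bits.

A description and a transcript $\tau$ determine a set $X$ of images as follows. Clamp the interfaces to the values in $\tau$ and evaluate the low neurons on $x$. Put $x\in X$ if the resulting contributions are those in $\tau$. For small $c$, description and transcript together take at most $n/8$ bits. Let $\mathcal X$ consist of all sets determined by strings of at most this length.

Let $\tau$ be the transcript of an image $x_0$. Every image with transcript $\tau$ lies in $X$. Conversely, let $x\in X$. Give the low neurons their values in the clamped evaluation on $x$, and give the high neurons their values on $x_0$. This assignment satisfies the defining equation of every neuron. The graph is acyclic, so it is the true evaluation on $x$. Thus $X$ is exactly the set of images with transcript $\tau$, and the output is constant on $X$. These sets form the required partition.
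\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\rho$ be the restorer of Lemma~\ref{lem:general}. For $a\in\mathbb{F}_2^n$, define
\[
f_a(x)=(-1)^{\langle a,\rho(x)\rangle}.
\]
Every $f_a$ is invariant and satisfies a), because a parity costs $O(n)$ wires.

Choose $a$ uniformly at random. The expectation of $f_a(x)f_a(x')$ is $1$ if $\rho(x)=\rho(x')$ and $0$ otherwise. Each $x$ has at most $N$ such partners $x'$. Hence, for any set $X$ of images,
\[
\mathbb{E}_a\Big|2^{-n}\sum_{x\in X}f_a(x)\Big|\le2^{-n}\sqrt{N|X|}\le\sqrt N\,2^{-n/2}.
\]
Summing over the family of Lemma~\ref{lem:family}, we find one $a$ with
\[
\sum_{X\in\mathcal X}\Big|2^{-n}\sum_{x\in X}f_a(x)\Big|\le2\sqrt N\,2^{-3n/8}\le2\cdot2^{-n/4},
\]
where the last step uses $\sqrt N\le2^{n/8}$ for $N\ge16$. Put $f=f_a$. By Lemma~\ref{lem:family}, the left side bounds the correlation between $f$ and the prediction of any classifier in b). Its accuracy is one half plus half of this correlation, hence at most $\frac12+2^{-n/4}$.
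\end{proof}

\end{document}
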